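# A Short Proof of the Optimality Conditions for Constrained Convex Parabolic Control Problems

Claude

*Autonomous unpublished manuscript*

*A short proof is given of the Azé–Bolintinéanu optimality system for a linear parabolic control problem with closed convex constraints and a convex lower semicontinuous cost, finite on the constraint set, under their qualification assumption. The multiplier comes from Banach's linear open mapping theorem, applied on a weighted $\ell^1$ space, followed by one separation. The decoupled form of the system is proved under an additional condition, and examples show that it fails in general.*

## 1. Introduction

This paper is concerned with the optimality system obtained by Azé and Bolintinéanu [1, Theorem 4.1] for convex parabolic control problems with phase constraints. Their qualification assumption is weaker than the one used with penalization in [3], and it does not require the constraint set to have interior points. The difficulty is therefore to obtain a *continuous* multiplier. In [1] this is done by means of a perturbation function, its conjugate, the saddle points of a Lagrangian, and a duality theorem in Fréchet spaces taken from [6].

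The shortest alternative known to us combines a separation argument with the Robinson–Ursescu open mapping theorem for convex sets [9], [11] (see [13] for this scheme in Banach spaces and [12] for Fréchet spaces). The usual proofs of that theorem redo, for convex sets, the category argument and the successive approximations of Banach's linear theorem. Closest to the present work, de Jeu and Messerschmidt [4, Proposition 3.1] deduce a version for cones and Banach spaces from the linear theorem, by proving that a symmetrized Minkowski functional is a complete norm. A related argument based on Zabreiko's lemma appears in [8].

We show that all this can be replaced by a single linear map. We sum pairs of points having opposite images, with coefficients in a weighted $\ell^1$ space. The qualification assumption says that this map is onto, so it is open, and the required interior point follows at once. No duality theory, approximation scheme or Minkowski functional is needed, and Fréchet spaces are handled in the same way as Banach spaces. Apart from the well-posedness of the state equation, we quote only the Hahn–Banach theorem and the linear open mapping theorem. Baire's theorem enters only through the latter, which is already needed in [1] to invert the parabolic operator.

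The statement of Lemma 3.3 below is a known case of Ursescu's theorem, and the separation step is classical. Our contribution is the proof of the lemma, which we have not seen elsewhere. It borrows the symmetrization of [4], the idea of writing a space as a quotient of $\ell^1$ [2], and the stability of closed convex sets under convex series [5].

The two equivalences of [1, Theorem 4.1] are proved with no additional hypothesis. The last sentence of that theorem, which splits the variational inequality into two, is false as printed. We prove it under an additional condition and give counterexamples in Section 5.

## 2. The optimal control problem

### 2.1. The abstract framework

We list those standing assumptions of [1] that will be used. All spaces are real, and Fréchet spaces are locally convex.

Let $V\subset H\subset V^*$ be Hilbert spaces with continuous and dense embeddings, let $U$ and $E_1\subset H$ be Banach spaces, and fix $p\in[2,+\infty]$. The operators $A(t)\in\mathcal L(V,V^*)$ are weakly measurable and uniformly bounded on $]0,T[$. For some $\alpha\in\mathbb R$ and $\omega>0$ they satisfy $\langle A(t)v,v\rangle+\alpha\|v\|_H^2\ge\omega\|v\|_V^2$. Put

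$$W=\{y\in L^2(0,T;V):\ y'\in L^2(0,T;V^*)\},\qquad \mathcal Py=y'+A(\cdot)y.$$

By [7, Chapter III, Theorems 1.1 and 1.2], $W$ is continuously embedded in $C([0,T];H)$. Moreover, for $g\in L^2(0,T;V^*)$ and $h\in H$, the problem $\mathcal Py=g$, $y(0)=h$ has exactly one solution in $W$.

- The state space $E$ is a Fréchet space continuously embedded in $W\cap C(]0,T];E_1)$. It contains all solutions $y\in W$ of $\mathcal Py=0$.
- The space $F=\mathcal P(E)$ carries the quotient topology. It is a Fréchet space continuously embedded in $L^2(0,T;V^*)$, and $f\in F$ is given.
- The operators $B(t)\in\mathcal L(U,V^*)$ define a continuous map $B:u\mapsto B(\cdot)u(\cdot)$ from $L^p(0,T;U)$ to $F$.
- The set $\mathcal M$ is closed and convex in $X=E\times L^p(0,T;U)$. The cost
$$J(y,u)=\int_0^TL(t,y(t),u(t))\,dt+l(y(0),y(T))$$
is convex and lower semicontinuous from $X$ to $\mathbb R\cup\{+\infty\}$, and it is finite on $\mathcal M$.

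We write $x=(y,u)$ and define the continuous linear operator $\mathcal T:X\to F$ by $\mathcal Tx=\mathcal Py-Bu$. The control problem is

$$\inf\{J(x):\ x\in\mathcal M,\ \mathcal Tx=f\}.\tag{P}$$

For $\bar x\in\mathcal M$ and $w\in X$, the quotient $\theta^{-1}(J(\bar x+\theta w)-J(\bar x))$ is nondecreasing in $\theta>0$. Its limit as $\theta\downarrow0$ is denoted by $J'(\bar x;w)\in[-\infty,+\infty]$. In particular,

$$J'(\bar x;x-\bar x)\le J(x)-J(\bar x).\tag{2.1}$$

### 2.2. The constraint qualification

As in [1], we assume that some Fréchet space $Z$, continuously embedded in $F$, satisfies

$$Z\subset\mathbb R_+(\mathcal T(\mathcal M)-f).\tag{QA}$$

The density of $Z$ in $F$, also required in [1], will not be used. The optimality conditions are tested on the convex set

$$\mathcal D=\{x\in\mathcal M:\ \mathcal Tx-f\in Z\}.$$

## 3. Open mapping results

We first recall two textbook theorems (see [10, Corollary 2.12 and Theorem 3.4]).

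**Theorem 3.1 (Banach).** *A continuous linear map from a Fréchet space onto a Fréchet space is open.*

**Theorem 3.2 (Hahn–Banach).** *Let $\mathcal E$ be a convex subset of a topological vector space, with nonempty interior and $0\notin\mathcal E$. Then some continuous linear form is nonnegative on $\mathcal E$ and positive on its interior.*

The next proof is the main step of the paper.

**Lemma 3.3.** *Let $R:Y\to Z$ be a continuous linear map between Fréchet spaces. Let $C\subset Y$ be closed and convex, with $0\in C$ and $\mathbb R_+R(C)=Z$. Then $R(C)$ is a neighbourhood of $0$.*

**Proof.** Let $(|\cdot|_k)_{k\ge1}$ be seminorms defining the topology of $Y$, and put

$$\Pi=\{(a,b)\in C\times C:\ Ra=-Rb\}.$$

Let $\Lambda$ be the space of real families $\lambda=(\lambda_{ab})_{(a,b)\in\Pi}$ such that

$$\|\lambda\|_k=\sum_{(a,b)\in\Pi}|\lambda_{ab}|\,(1+|a|_k+|b|_k)<+\infty\quad\text{for all }k.$$

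As a countable intersection of weighted $\ell^1$ spaces, $\Lambda$ is a Fréchet space. For $\lambda\in\Lambda$ the series below converge absolutely in $Y$, and

$$S\lambda=R\Big(\sum\lambda_{ab}\,a\Big)$$

defines a continuous linear map $S:\Lambda\to Z$.

This map is onto. Indeed, let $z\in Z$. Since $R(C)$ is convex, contains $0$ and generates $Z$ as a cone, it contains both $\varepsilon z$ and $-\varepsilon z$ for some $\varepsilon>0$. Thus $\varepsilon z=Ra$ for some $(a,b)\in\Pi$, and $z=S\lambda$ for the family whose only nonzero term is $\lambda_{ab}=1/\varepsilon$.

By Theorem 3.1, the set $\{S\lambda:\ \|\lambda\|_1<1\}$ is a neighbourhood of $0$. If $\|\lambda\|_1<1$, then $\sum|\lambda_{ab}|<1$, so

$$c=\sum(\lambda_{ab}^+\,a+\lambda_{ab}^-\,b)$$

is a limit of convex combinations of points of $C$, the remaining weight being put on $0$. Hence $c\in C$. Since $Rb=-Ra$, we have $S\lambda=Rc\in R(C)$. □

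## 4. Optimality conditions

Let $\mathcal A:E\to F\times H$ be the continuous linear operator $\mathcal Ay=(\mathcal Py,y(0))$, with adjoint $\mathcal A^*:F^*\times H\to E^*$. Parts (i) and (ii) below are those of [1, Theorem 4.1]. Part (iii) is the corrected form of its last sentence.

**Theorem 4.1.** *Assume the hypotheses of Section 2, including* (QA)*, and let $\bar x=(\bar y,\bar u)\in\mathcal M$.*

(i) *The pair $\bar x$ is optimal for* (P) *if and only if there exists $\bar q\in Z^*$ such that*

$$\mathcal T\bar x=f,\tag{4.1}$$

$$J'(\bar x;x-\bar x)-\langle\mathcal T(x-\bar x),\bar q\rangle\ge0\quad\text{for all }x\in\mathcal D.\tag{4.2}$$

(ii) *Let* (4.1) *hold, let $\bar q\in Z^*$, and suppose that $J(\cdot,\bar u)$ has a Gâteaux derivative $J'_y(\bar x)\in E^*$ at $\bar y$. Then* (4.2) *is equivalent to the existence of $\bar p_1\in F^*\times H$ such that*

$$\mathcal A^*\bar p_1=J'_y(\bar x),\tag{4.3}$$

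$$\langle\mathcal A(y-\bar y),\bar p_1\rangle-\langle\mathcal T(x-\bar x),\bar q\rangle+J'_u(\bar x;u-\bar u)\ge0\quad\text{for all }x=(y,u)\in\mathcal D,\tag{4.4}$$

*where $J'_u(\bar x;v)=J'(\bar x;(0,v))$.*

(iii) *In the setting of* (ii)*, suppose that one of the following holds:*

- (a) *$Z=F$;*
- (b) *$\bar q\in F^*$;*
- (c) *$Z=L^2(0,T;H)$ and $B(t)\in\mathcal L(U,H)$ a.e., with $B$ mapping $L^p(0,T;U)$ into $Z$.*

*Then on $\mathcal D$ the left-hand side of* (4.4) *equals $\Phi_1(y)+\Phi_2(u)$, where*

$$\Phi_1(y)=\langle\mathcal A(y-\bar y),\bar p_1-(\bar q,0)\rangle,\qquad \Phi_2(u)=J'_u(\bar x;u-\bar u)+\langle B(u-\bar u),\bar q\rangle.$$

*If in addition*

$$(y,u)\in\mathcal D\ \Longrightarrow\ (y,\bar u)\in\mathcal D\ \text{ and }\ (\bar y,u)\in\mathcal D,\tag{4.5}$$

*then* (4.4) *is equivalent to*

$$\Phi_1(y)\ge0\ \text{ and }\ \Phi_2(u)\ge0\quad\text{for all }(y,u)\in\mathcal D.\tag{4.6}$$

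*In cases* (a) *and* (c)*, condition* (4.5) *holds whenever $\mathcal M$ is the product of a set of states and a set of controls.*

The last term of $\Phi_2$ is written $\langle\mathcal B^*(\bar q,0),u-\bar u\rangle$ in [1]. The mapping property in (c), implicit there, is what gives this term a meaning.

**Proof.** (i) Suppose that (4.1) and (4.2) hold. Any $x\in\mathcal M$ with $\mathcal Tx=f$ lies in $\mathcal D$, so (2.1) and (4.2) give $J(x)\ge J(\bar x)$. Thus $\bar x$ is optimal.

Conversely, let $\bar x$ be optimal, so that (4.1) holds. Write $x_\theta=\bar x+\theta(x-\bar x)$. The set

$$C=\{(x-\bar x,z)\in X\times Z:\ x\in\mathcal M,\ \mathcal Tx-f=z,\ J(x)\le J(\bar x)+1\}$$

is closed and convex and contains $0$. Let $K$ be its projection on $Z$.

By (QA), any nonzero $z\in Z$ has a positive multiple of the form $\mathcal Tx-f$ with $x\in\mathcal M$. Since $J(x)$ is finite, convexity gives $J(x_\theta)\le J(\bar x)+1$ for small $\theta>0$. Then $\theta(\mathcal Tx-f)=\mathcal Tx_\theta-f$ belongs to $K$. Hence $\mathbb R_+K=Z$, and by Lemma 3.3 the set $K$ is a neighbourhood of $0$ in $Z$.

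Now consider the convex set

$$\mathcal E=\{(\mathcal Tx-f,r)\in Z\times\mathbb R:\ x\in\mathcal D,\ r>J(x)-J(\bar x)\}.$$

It contains $K\times\,]1,+\infty[$, so $(0,2)$ is an interior point. It does not contain $(0,0)$, because $\bar x$ is optimal. Theorem 3.2 gives a continuous linear form which is nonnegative on $\mathcal E$ and positive at $(0,2)$. After scaling, this form is $(z,r)\mapsto r-\langle z,\bar q\rangle$ with $\bar q\in Z^*$. Therefore

$$J(x)-J(\bar x)\ge\langle\mathcal T(x-\bar x),\bar q\rangle\quad\text{for all }x\in\mathcal D.$$

Apply this to $x_\theta\in\mathcal D$ for $0<\theta\le1$, divide by $\theta$ and let $\theta\downarrow0$. This gives (4.2).

(ii) The operator $\mathcal A$ is injective, by uniqueness for the state equation. It is onto, because $\mathcal P(E)=F$ and any initial value can be reached by adding a solution of $\mathcal Py=0$. By Theorem 3.1 its inverse is continuous. So (4.3) has the unique solution $\bar p_1=J'_y(\bar x)\circ\mathcal A^{-1}$, and the first term of (4.4) is then $\langle y-\bar y,J'_y(\bar x)\rangle$.

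For $w\in X$ and $h\in E$, convexity gives

$$J\big(\bar x+\theta(w+(h,0))\big)\le\tfrac12J(\bar x+2\theta w)+\tfrac12J(\bar y+2\theta h,\bar u),$$

and consequently

$$J'(\bar x;w+(h,0))\le J'(\bar x;w)+\langle h,J'_y(\bar x)\rangle.$$

The last term is finite, so replacing $(w,h)$ by $(w+(h,0),-h)$ shows that equality holds. Taking $w=(0,u-\bar u)$ and $h=y-\bar y$, we see that (4.2) and (4.4) have the same left-hand side.

(iii) Put $G=F$ in cases (a) and (b), and $G=Z$ in case (c). Then $Z\subset G$, the form $\bar q$ is defined on $G$, and $B$ takes its values in $G$. For $x\in\mathcal D$ we have

$$\mathcal P(y-\bar y)=\mathcal T(x-\bar x)+B(u-\bar u)\in G.$$

Pairing this identity with $\bar q$ gives the decomposition $\Phi_1+\Phi_2$, and so (4.6) implies (4.4). For the converse, note that $\Phi_1(\bar y)=\Phi_2(\bar u)=0$, and use (4.5) to test (4.4) at $(y,\bar u)$ and at $(\bar y,u)$.

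Finally, in cases (a) and (c) we have $G=Z$. For $x\in\mathcal D$, both $\mathcal T(y,\bar u)-f=\mathcal P(y-\bar y)$ and $\mathcal T(\bar y,u)-f=-B(u-\bar u)$ then lie in $Z$. This gives (4.5) when $\mathcal M$ is a product. □

## 5. Examples

In [1] the decoupled inequalities (4.6) are asserted under (a), (b) or (c) alone. The two examples below satisfy all the assumptions of that paper and show that (4.5) cannot simply be dropped. In both we take $T=1$, $V=H=E_1=\mathbb R$, $A=0$, $f=0$, $p=2$ and $E=W=H^1(0,1)$. Thus $F=L^2(0,1)$.

**Example 5.1 (a mixed constraint).** Let $U=\mathbb R$, $Bu=u$, and

$$\mathcal M=\{(y,u):\ y(0)=0,\ u=y\},\qquad J(y,u)=\int_0^1(y-u)\,dt.$$

The map $y\mapsto y'-y$ is a bijection from $\{y\in E:\ y(0)=0\}$ onto $L^2(0,1)$. Hence (QA) holds with $Z=L^2(0,1)$, we have $\mathcal D=\mathcal M$, and (a), (b), (c) are all satisfied. The only admissible pair is $\bar x=0$, which is therefore optimal.

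Since $J$ is linear and vanishes on $\mathcal D$, condition (4.2) forces $\bar q=0$. Then $\Phi_2(u)=-\int_0^1u\,dt$, which is negative at the point $y(t)=u(t)=t$ of $\mathcal D$.

**Example 5.2 (separate constraints in case (b)).** Let $U=\mathbb R^2$ and $Bu=u_1+u_2$. Put $g(t)=t^{-1/3}$, which lies in $L^2(0,1)$ but not in $L^\infty(0,1)$, and $\gamma(t)=\int_0^tg(s)\,ds$. Consider

$$\mathcal M=\mathbb R\gamma\times\{u:\ |u_1|\le1\text{ a.e.},\ u_2\in\mathbb Rg\},\qquad J(y,u)=y(1)-\int_0^1u_2\,dt.$$

For $x=(a\gamma,(u_1,bg))\in\mathcal M$ we have $\mathcal Tx=(a-b)g-u_1$ and $J(x)=\frac32(a-b)$. So (QA) holds with $Z=L^\infty(0,1)$, and $\mathcal D$ is the part of $\mathcal M$ where $a=b$.

Again $J$ is linear and vanishes on $\mathcal D$. Thus $\bar x=0$ is optimal, and (4.2) forces $\bar q=0$, which belongs to $F^*$. Although $\mathcal M$ is a product, $\Phi_2(u)=-\frac32b$ is negative at the points of $\mathcal D$ with $a=b=1$.
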